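# Non-degeneracy in restless bandits: a determinantal law for how often the exponential rate holds

Claude

*Autonomous unpublished manuscript*

**Abstract.** LP-based policies for a finite horizon restless bandit approach the LP bound exponentially fast when the model is non-degenerate, that is, when the LP solution randomizes at every epoch. We compute how often this happens in models with many states. Over a horizon $T$, a generic LP solution randomizes at exactly $T$ epoch–state pairs, and we prove that these pairs converge to a determinantal point process. The probability of non-degeneracy tends to $\rho_0\cdots\rho_{T-1}/\det H$, where $\rho_t$ is the density of the LP index at zero at epoch $t$ and $H$ is the Hessian of the Lagrangian dual. This holds for every generic discretization of a diffuse continuous model when the budgets have a density, and for random multi-class models at every fixed budget. In a stationary regime with reward shocks, the limit either equals one for all $T$ or decays exponentially in $T$, at a rate that we determine. The decay can occur even under the uniform global attractor property.

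## 1. Introduction

In a restless bandit (RB), a decision maker controls $N$ copies of a two-action Markov decision process for $T$ epochs, and must activate a prescribed fraction of them at each epoch. Imposing this budget only in expectation gives a linear program (LP). Let $\mathcal S^0(t)$ be the set of states in which the LP solution uses both actions at epoch $t$.

Gast, Gaujal and Yan [8] show that these sets govern the performance of LP-based policies. If none is empty, the model is *non-degenerate*, and the LP bound is approached exponentially fast in $N$. If none has more than one element, the model is *rankable*, and a priority policy is asymptotically optimal. They also observe that a unique LP solution satisfies $\sum_t|\mathcal S^0(t)|\le T$.

The LP therefore has $T$ randomizations to place, and non-degeneracy requires one in each epoch. We ask where the LP places them. One might expect degeneracy to disappear as the state space is refined, since atomless models need no randomization at all [7]. We show that in general it persists, with an explicit limiting probability that does not depend on the refinement scheme.

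### Literature review

Finite horizon index policies based on the LP were developed in [11, 4]. Non-degeneracy was introduced by Zhang and Frazier [17], who proved an $O(1/N)$ gap under it, and the exponential rate is due to [8]. The bound on the number of randomizations comes from the theory of constrained MDPs [1].

Yan, Wang and Ying [16] obtain an $\tilde O(1/N)$ gap to the optimum for degenerate models with a unique LP solution. They also estimate the frequency of degeneracy by simulation, and find about 50% in some ensembles. To our knowledge, the existing estimates of this frequency are all numerical. For the average reward criterion, Hong, Xie, Chen and Wang [10] identify local stability as a condition for the exponential rate. Unstable eigenvalues will also appear in our long horizon formula.

The closest mathematical precedent is in quantile regression. Squared determinants appear in the analysis of basic solutions by Bassett and Koenker [3], and Knight [12] finds the limit law of the covariates in a basic solution. There the objective is a sum of independent terms with one kink each. The same weights give the area fractions of tiles in de Bruijn's multigrid construction [6]. In an RB the kinks are nested through the Bellman recursion, and our main theorem assumes neither independence nor a lattice structure. We use a comparison of Monge–Ampère measures in their place.

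### Summary of contributions

i) We prove that the randomized pairs converge to a determinantal process, which is the same for all generic discretizations of a model (Theorem 3).

ii) We deduce the limiting probability of non-degeneracy, characterize when it equals one, and bound it by a product over epochs (Proposition 4).

iii) For random multi-class models we prove the same law at every fixed budget (Theorem 8). This gives the exact limiting probabilities of an exponentially small gap and of a gap of order $N^{-1/2}$ (Theorem 9).

iv) We compute the rate of decay in the horizon for stationary models with reward shocks (Theorem 10).

### Outline

Section 2 sets up the model. Section 3 proves the determinantal law, Section 4 treats random models, and Section 5 treats long horizons. Section 6 works out two examples and Section 7 concludes.

## 2. Model description

### 2.1. Finite horizon RB

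An RB $\mathcal M$ consists of a compact metric state space $\mathcal S$, an initial law $m(0)$, continuous rewards $R^a_t(s)$ and weakly continuous kernels $P^a(s,\cdot)$. Here $a\in\{0,1\}$ is the action and $t\in\{0,\dots,T-1\}$ is the epoch. The RB is *finite* if $\mathcal S$ is finite.

A *node* is a pair $j=(t,s)$, and $E$ is the space of nodes. A *budget* is a vector $\alpha\in(0,1)^T$, where $\alpha_t$ is the fraction of arms to activate at epoch $t$.

### 2.2. LP relaxation and LP indices

For the occupation measure $y$ of a single-arm policy, let $u_t(y)$ be the probability of activation at epoch $t$. The LP maximizes the expected reward subject to $u(y)=\alpha$, and its value is $V_{\rm rel}$.

Given a *price* $\gamma\in\mathbb R^T$, define
$$
Q^a_{(t,s)}(\gamma)=R^a_t(s)-a\gamma_t+\int V_{(t+1,s')}(\gamma)\,P^a(s,ds'),\qquad V_j=\max_aQ^a_j,
$$
with $V_{(T,\cdot)}=0$. The *LP index* is $I_j=Q^1_j-Q^0_j$, and the convex dual function is $g=\int V_{(0,s)}\,m(0)(ds)$. Note that $I_{(t,s)}(\gamma)+\gamma_t$ depends only on the prices after epoch $t$.

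Raising one price by $x$ lowers each $Q^a_j$ by an amount in $[0,x]$. Hence
$$
|I_j(\gamma)-I_j(\gamma')|\le\|\gamma-\gamma'\|_1. \tag{1}
$$

### 2.3. Generic models and their cells

A finite RB is *generic* if its LP has a unique solution for almost every budget. Almost every linear objective has a unique maximizer on a given polytope. By Fubini's theorem, almost every reward table $(R^a_t(s))$ therefore gives a generic RB.

When the solution is unique, let
$$\mathcal Z(\alpha)=\{(t,s):s\in\mathcal S^0(t)\}$$
be the set of randomized nodes. The *cell* of a price $\gamma$ is $C(\gamma)=-\partial g(\gamma)$. Cells of distinct prices have disjoint interiors.

**Lemma 1.** *In a generic finite RB, almost every budget is interior to a cell. If $\alpha$ is interior to $C(\gamma)$, then the LP solution is unique and $|\mathcal Z(\alpha)|=T$. Moreover, $\mathcal Z(\alpha)$ consists of the nodes with $I_j(\gamma)=0$ that can be reached using $\gamma$-optimal actions.*

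*Proof.* There are finitely many distinct cells. They are polytopes, and by LP duality they cover $(0,1)^T$. This gives the first claim.

Let $F$ be the polytope of $\gamma$-optimal occupation measures. Then $u(F)=C(\gamma)$, and for $\alpha\in C(\gamma)$ the LP solutions form the set $F\cap u^{-1}(\alpha)$. If the cell has an interior, $u$ maps the relative interior of $F$ onto it. Genericity then forces $u$ to be injective on $F$, so $\dim F=T$.

The relative interior of $F$ consists of the measures that use every optimal action at every reachable node. It is parametrized homeomorphically by the activation probabilities, in $(0,1)$, at the reachable nodes of index zero. So there are exactly $T$ such nodes. ∎

For these budgets, non-degeneracy and rankability both mean that $\mathcal Z(\alpha)$ has one node in each epoch.

### 2.4. Notation and terminology convention

We write $|A|$ for the volume of $A\subset\mathbb R^T$. For $z:E\to[0,1]$, we write $z(\mathcal Z)=\prod_{j\in\mathcal Z}z(j)$. The law of a single-arm trajectory whose actions are fair coin tosses is $\mathbb P_{1/2}$. The trajectory law of any policy is at most $2^T\mathbb P_{1/2}$.

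Finite RBs $\mathcal M_n$ with state spaces $\mathcal S_n\subset\mathcal S$ *discretize* $\mathcal M$ if their initial laws converge weakly to $m(0)$, and the errors in their rewards and kernels tend to zero uniformly on $\mathcal S_n$. Kernels are compared in the Prokhorov distance. No rate of convergence is required.

## 3. A determinantal law for the randomized states

We define the limit objects in Section 3.1, state the limit law in Section 3.2, and apply it to non-degeneracy in Section 3.3. The proofs are in Section 3.4.

### 3.1. The arms at the margin

Fix a price $\gamma$, and let $\pi$ be the policy that activates when $I_j>0$. Let $u(\gamma)$ be its vector of activation probabilities. Let $m^\gamma$ be the measure on $E$ whose restriction to epoch $t$ is the law of the state under $\pi$.

Let $u^a_j\in[0,1]^T$ be the vector of activation probabilities of an arm that starts at node $j$, takes action $a$, and then follows $\pi$. The *response vector* of $j$ is
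$$w_j=u^1_j-u^0_j .$$
It is an epoch-by-epoch version of the marginal work of [13]. If $j=(t,s)$, then coordinate $t$ of $w_j$ is $1$ and the earlier coordinates are $0$.

We call $\gamma$ *regular* if the following two conditions hold.

**(R1)** There is a finite measure $\nu$ on $E$ such that, for every continuous $F$ on $E\times[-1,1]^T$ and for both $J=(0,1]$ and $J=(-1,0]$,
$$
\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int F(j,w_j)\mathbf 1\{I_j\in\varepsilon J\}\,dm^\gamma=\int F(j,w_j)\,d\nu .
$$

**(R2)** The probability $\eta(\varepsilon):=\mathbb P_{1/2}(|I|\le\varepsilon\text{ at two distinct epochs})$ is $o(\varepsilon)$.

The measure $\nu$ describes the arms that are indifferent between the two actions. Its mass $\rho_t$ at epoch $t$ is the density of the LP index at zero. Put
$$
H[z]=\int z(j)\,w_jw_j^\top\,d\nu,\qquad H=H[1],\qquad H_t=H[\mathbf 1_{\text{epoch }t}].
$$
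A budget is *regular* if it equals $u(\gamma)$ for a regular price $\gamma$ at which $H$ is positive definite.

We call $\mathcal M$ *diffuse* if there is a constant $C$ such that $\mathbb P_{1/2}(|I_{(t,S_t)}(\gamma)|\le\varepsilon)\le C\varepsilon$ for all $t,\gamma,\varepsilon$. This holds, for example, when the active reward includes a fresh observed shock with a bounded density.

**Lemma 2.**

1. *In any RB, almost every price is regular.*
2. *At a regular price, $g(\gamma+v)=g(\gamma)-\langle u(\gamma),v\rangle+\frac12v^\top Hv+o(\|v\|^2)$. In particular, a regular budget determines its price.*
3. *If $\mathcal M$ is diffuse, then $u$ is Lipschitz, every budget is of the form $u(\gamma)$, and almost every budget is regular.*

### 3.2. The limit law

For a regular budget $\alpha$, let $\mathbb D_\alpha$ be the law of the unordered tuple $\{j_1,\dots,j_T\}$ drawn from
$$
\frac{\det(w_{j_1},\dots,w_{j_T})^2}{T!\,\det H}\;\nu(dj_1)\cdots\nu(dj_T). \tag{2}
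$$
This is the determinantal process with kernel $w_j^\top H^{-1}w_{j'}$ relative to $\nu$. By the integral form of the Cauchy–Binet formula, (2) is a probability measure and
$$
\mathbb E_{\mathbb D_\alpha}[z(\mathcal Z)]=\det H[z]/\det H. \tag{3}
$$

**Theorem 3.** *Let generic finite RBs $\mathcal M_n$ discretize $\mathcal M$, and let $\mathcal Z_n$ be their sets of randomized nodes. Let $\Phi$ be a continuous function of unordered $T$-tuples of nodes.*

1. *If $\alpha^*$ is a regular budget and $\alpha$ is uniform on the Euclidean ball of radius $r$ around it, then*
$$\lim_{r\to0}\ \limsup_{n\to\infty}\ \big|\mathbb E\,\Phi(\mathcal Z_n(\alpha))-\mathbb E_{\mathbb D_{\alpha^*}}\Phi\big|=0 .$$
2. *If $\mathcal M$ is diffuse and $\alpha$ has any density $f$ on $(0,1)^T$, then*
$$\mathbb E\,\Phi(\mathcal Z_n(\alpha))\to\int f(\alpha)\,\mathbb E_{\mathbb D_\alpha}\Phi\;d\alpha .$$

The square in (2) has a geometric explanation. Each marginal node defines a surface in price space with normal $w_j$. Any $T$ families of such surfaces cross at a rate proportional to $|\det|$, and each crossing carries a cell whose volume is again proportional to $|\det|$.

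### 3.3. The probability of non-degeneracy

The numbers $|\mathcal S^0(t)|$ are continuous functions of the tuple, so Theorem 3 applies to them.

**Proposition 4.** *Under $\mathbb D_\alpha$,*
$$
\mathbb E\prod_tx_t^{|\mathcal S^0(t)|}=\frac{\det\sum_tx_tH_t}{\det H},
$$
*and the probability of non-degeneracy is*
$$
p(\alpha)=\frac{\rho_0\rho_1\cdots\rho_{T-1}}{\det H}. \tag{4}
$$
*Suppose that all $\rho_t$ are positive, and let $\Sigma_t$ be the covariance matrix of $w_j$ under $\nu$ conditioned on epoch $t$. Then $p(\alpha)=1$ if and only if every $\Sigma_t$ vanishes. Moreover,*
$$
p(\alpha)\le\prod_{t=1}^{T-1}\Big(1+\frac{\rho_{t-1}}{\rho_t}(\Sigma_{t-1})_{tt}\Big)^{-1}. \tag{5}
$$
*If $\mathcal M$ is diffuse, the volume of the set of budgets for which $\mathcal M_n$ is non-degenerate tends to $\int_{\mathbb R^T}\prod_t\rho_t(\gamma)\,d\gamma$.*

Thus degeneracy vanishes under refinement when the margin at each epoch is a single state, as in a one-dimensional threshold model. It persists whenever marginal arms differ in how activation changes their future use of the budget.

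### 3.4. Proof of results in Section 3

#### 3.4.1. Stopping at the margin

Fix a regular price $\gamma^*$ of $\mathcal M$. The symbols $I_j,\pi,u^a_j,w_j$ refer to $\mathcal M$ at this price. Let
$$U=\{v:\|v\|_1<1/2\},\qquad\chi(i)=\min\{1,(2-|i|)^+\}.$$
Run an arm under $\pi$, and stop it on arrival at node $j$ with probability $\chi(I_j/\varepsilon)$. Let $\mu$ be the sub-probability law of the node where it stops.

For continuous $z:E\to[0,1]$, define convex functions on $U$ by
$$
G_z(v)=\varepsilon^{-2}\!\int z(j)V_j(\gamma^*+\varepsilon v)\,d\mu,\qquad
L(v)=\varepsilon^{-2}\!\int (Q^0_j+Q^1_j)(\gamma^*+\varepsilon v)\,d\mu .
$$

Call a finite RB with states in $\mathcal S$ *$\varepsilon$-close* if its indices at $\gamma^*$ are within $\varepsilon/2$ of the $I_j$. In such a model we use the same policy and stopping probabilities, and define $\mu,G_z,L$ from its own dynamics and value functions.

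By (1), both in $\mathcal M$ and in an $\varepsilon$-close model, every action taken before stopping is optimal at all prices in $\gamma^*+\varepsilon U$. Therefore
$$
\varepsilon^{-2}g(\gamma^*+\varepsilon v)-G_1(v)\quad\text{is affine on }U. \tag{6}
$$

In $\mathcal M$, define the remainders
$$
e^a_j=Q^a_j(\gamma^*+\varepsilon v)-Q^a_j(\gamma^*)+\varepsilon\langle u^a_j,v\rangle,\qquad
e_j=V_j(\gamma^*+\varepsilon v)-V_j(\gamma^*)+\varepsilon\langle u_j^{\pi(j)},v\rangle .
$$
They are the losses caused by keeping $\pi$ at the new price, so they lie in $[0,\varepsilon]$. The argument for (6) also gives
$$
g(\gamma^*+\varepsilon v)-g(\gamma^*)+\varepsilon\langle u(\gamma^*),v\rangle=\int e_j\,d\mu . \tag{7}
$$

**Lemma 5.** *In $\mathcal M$, as $\varepsilon\to0$ and locally uniformly on $U$,*
$$
\varepsilon^{-2}\!\int(e^0_j+e^1_j)\,d\mu\to0,\qquad \varepsilon^{-2}\!\int z(j)e_j\,d\mu\to\tfrac12v^\top H[z]v .
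$$

The left-hand sides differ from $L$ and $G_z$ by affine functions.

*Proof.* By convexity, pointwise convergence suffices. Take action $a$ at $j$, and follow $\pi$ until the next node $j'$ with $|I_{j'}|\le\varepsilon$. Up to that node, $\pi$ is optimal at both prices. So $e^a_j$ is the expectation of $e_{j'}$, counted as zero if there is no such node. Since $\mu$ is carried by $\{|I_j|\le2\varepsilon\}$,
$$\int e^a_j\,d\mu\le\varepsilon\,2^T\eta(2\varepsilon)=o(\varepsilon^2).$$

Put $\psi(i,b)=(b-i)^+$ for $i>0$, and $\psi(i,b)=(i-b)^+$ for $i\le0$. From $V_j=\max_aQ_j^a$ we get
$$
0\le e_j-\varepsilon\,\psi\big(I_j/\varepsilon,\langle w_j,v\rangle\big)\le e^0_j+e^1_j .
$$
The $\psi$ term vanishes unless $|I_j|<\varepsilon$. On that set, $m^{\gamma^*}-\mu$ counts arms that were stopped earlier. It is therefore a nonnegative measure of mass at most $T2^T\eta(2\varepsilon)=o(\varepsilon)$. Hence
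$$
\varepsilon^{-2}\!\int z\,e_j\,d\mu=\varepsilon^{-1}\!\int z(j)\,\psi\big(I_j/\varepsilon,\langle w_j,v\rangle\big)\,dm^{\gamma^*}+o(1).
$$

By scaling and taking differences, (R1) extends to every interval $J=(c,c']$, with a factor $c'-c$ on the right. The function $\psi$ is uniformly continuous on each side of $i=0$. Approximating it by step functions of $i$ shows that the last expression tends to $\iint z(j)\psi(i,\langle w_j,v\rangle)\,di\,d\nu$. Finally, $\int\psi(i,b)\,di=b^2/2$. ∎

#### 3.4.2. Proof of Lemma 2

*Item 1.* Let $t'<t$. Along a fixed trajectory, the index at epoch $t$ does not involve $\gamma_{t'}$. Integrating first over $\gamma_{t'}$ and then over $\gamma_t$ shows that the integral of $\eta(\varepsilon)$ over a bounded box of prices is $O(\varepsilon^2)$. So $\sum_k2^k\eta(2^{-k})<\infty$ at almost every price. As $\eta$ is monotone, (R2) follows.

For (R1), fix $t$ and the prices after $t$. On the compact space of trajectories $\omega$, write $I_{(t,S_t)}=X-\gamma_t$ and $w=w_{(t,S_t)}$. The variables $X$ and $w$ are then fixed. Let $f$ be the density of the absolutely continuous part of the law of $X$ under $\mathbb P_{1/2}$.

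Apply Lebesgue's differentiation theorem to the measures $\mathbb E_{1/2}[\Psi(\omega,w);X\in\cdot\,]$, for $\Psi$ in a countable dense set of continuous functions. For almost every $\gamma_t$ and both choices of $J$, we get the weak convergence
$$
\varepsilon^{-1}\mathbb P_{1/2}\big((\omega,w)\in\cdot\,,\ X-\gamma_t\in\varepsilon J\big)\ \Rightarrow\ \lambda:=f(\gamma_t)\,\mathbb P_{1/2}\big((\omega,w)\in\cdot\mid X=\gamma_t\big).
$$

The law of $S_t$ under $\pi$ is its law under $2^t\mathbf 1_A\mathbb P_{1/2}$, where $A$ is the event that the actions before $t$ agree with $\pi$. The function $\mathbf 1_A$ is continuous except where the index at some epoch $t'<t$ vanishes.

The measure $\lambda$ does not depend on the prices before $t$. With the prices after $t'$ fixed, this exceptional event is therefore $\lambda$-null for all but countably many $\gamma_{t'}$. So for almost all earlier prices, the convergence survives multiplication by $2^t\mathbf 1_A$. This is (R1) at epoch $t$. The set of prices satisfying (R1) is Borel, since the limits can be tested on countably many $F$ and rational $\varepsilon$. Fubini's theorem concludes.

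*Item 2.* Combine (7) with Lemma 5 for $z=1$. If $H\succ0$, then $\gamma$ is the unique minimizer of the convex function $g+\langle u(\gamma),\cdot\rangle$.

*Item 3.* By (1), the policies at $\gamma$ and $\gamma'$ agree until the arm meets a node with $|I_j(\gamma)|\le\|\gamma-\gamma'\|_1$. So $u$ is Lipschitz. Since $-u$ is a continuous selection of $\partial g$, we have $\nabla g=-u$.

For a budget $\alpha$, the function $g(\gamma)+\langle\alpha,\gamma\rangle$ is at least $\sum_t[(-\gamma_t)^++\alpha_t\gamma_t]$ minus a constant. It therefore has a minimizer, at which $u(\gamma)=\alpha$. By items 1 and 2, $Du=-H$ almost everywhere. By the area formula, $u$ maps null sets and the set $\{\det Du=0\}$ to null sets. Hence almost every budget is regular. ∎

#### 3.4.3. A comparison of Monge–Ampère measures

For a convex function $G$, let $\mathrm{MA}(G)(A)=|\partial G(A)|$ be its Monge–Ampère measure. We use two standard facts.

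- If convex functions converge pointwise on an open convex set, then they converge locally uniformly, and their Monge–Ampère measures converge against continuous functions of compact support [9, Section 1.2].
- For compact convex sets $A$ and $D$, the quantity $|A+D|-|A|$ is translation invariant and nondecreasing in $A$. Indeed, it is a nonnegative combination of mixed volumes [15, Section 5.1].

Consider a generic $\varepsilon$-close finite RB. If the cell $C(\gamma^*+\varepsilon v)$ has positive volume, let $z[v]$ be the value of $z(\mathcal Z)$ on its interior. Otherwise let $z[v]=0$. The next lemma compares this combinatorial weight with the Monge–Ampère measure of $G_z$.

**Lemma 6.** *For every $v\in U$,*
$$
\Big|\,z[v]\,|\partial G_1(v)|-|\partial G_z(v)|\,\Big|\le|\partial(G_1+L)(v)|-|\partial G_1(v)| . \tag{8}
$$

*Proof.* We consider only nodes with $\mu(j)>0$. We regard $Q^a_j$ and $V_j$ as functions of $v$, multiplied by $\varepsilon^{-2}\mu(j)$.

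Choose $q^a_j\in\partial Q^a_j(v)$, and let $\sigma_j$ be the convex hull of the $q^a_j$ over the actions that are optimal at $v$. This is a point unless the index of $j$ vanishes at $v$. Let $D_j=\sum_a(\partial Q^a_j(v)-q^a_j)$, a convex set containing $0$. The rule for the subdifferential of a maximum gives
$$\sigma_j\subset\partial V_j(v)\subset\sigma_j+D_j .$$

Put $Z_z=\sum_jz(j)\sigma_j$ and $D=\sum_jD_j$. Then $D$ is a translate of $\partial L(v)$, and
$$Z_z\subset\partial G_z(v)\subset Z_z+D .$$
A translate of $Z_z$ lies in $Z_1$, and hence in $\partial G_1(v)$. Write $\delta$ for the right side of (8). The second standard fact gives
$$
|Z_z|\le|\partial G_z(v)|\le|Z_z|+\delta . \tag{9}
$$

We claim that $|Z_z|=z[v]\,|Z_1|$. If $|Z_1|=0$, both sides vanish. Otherwise the cell has positive volume by (6), and at least $T$ of the $\sigma_j$ are proper segments. Their nodes have index zero and are reached by optimal actions. By Lemma 1 they are exactly the $T$ nodes of $\mathcal Z$. So $Z_1$ is a parallelotope, and the claim follows by scaling its edges.

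By the claim and (9) for $z=1$, the number $z[v]\,|\partial G_1(v)|$ also lies in $[\,|Z_z|,|Z_z|+\delta\,]$. Together with (9), this proves (8). ∎

**Lemma 7.** *Suppose that $H\succ0$. Let $\mathcal M_k$ be generic and $\varepsilon_k$-close, and let $\alpha_k\in\mathbb R^T$. Assume that, pointwise on $U$,*
$$
\hat g_k(v):=\varepsilon_k^{-2}\big[g_k(\gamma^*+\varepsilon_kv)-g_k(\gamma^*)+\varepsilon_k\langle\alpha_k,v\rangle\big]\to\tfrac12v^\top Hv .
$$
*Assume also that $G_{z,k}\to\frac12v^\top H[z]v$ and $L_k\to0$ after subtracting suitable affine functions. Then for every compact $\mathcal B\subset HU$:*

1. *For large $k$ and all $\beta\in\mathcal B$, the vector $\alpha_k-\varepsilon_k\beta$ lies in a cell whose price is in $\gamma^*+\varepsilon_kU$.*
2. *The functions $\beta\mapsto z(\mathcal Z_k(\alpha_k-\varepsilon_k\beta))$ converge to the constant $\det H[z]/\det H$ in the weak-star topology of $L^\infty(\mathcal B)$.*

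*Proof.* We have $\beta\in\partial\hat g_k(v)$ if and only if $\alpha_k-\varepsilon_k\beta\in C(\gamma^*+\varepsilon_kv)$. By locally uniform convergence and convexity, the minimizers of $\hat g_k-\langle\beta,\cdot\rangle$ tend to $H^{-1}\beta$, uniformly on $\mathcal B$. This proves item 1.

The functions in (8) are piecewise affine, so their Monge–Ampère measures are atomic and (8) is an inequality between measures. By (6), $\mathrm{MA}(G_{1,k})=\mathrm{MA}(\hat g_k)$. Both this measure and $\mathrm{MA}(G_{1,k}+L_k)$ tend to $\det H\,dv$, while $\mathrm{MA}(G_{z,k})$ tends to $\det H[z]\,dv$. Hence
$$z[v]\,\mathrm{MA}(\hat g_k)\to\det H[z]\,dv .$$

The sets $\partial\hat g_k(v)$ shrink to $Hv$ locally uniformly. For $\varphi\in C_c(HU)$ we therefore get
$$
\begin{aligned}
\int\varphi(\beta)\,z(\mathcal Z_k(\alpha_k-\varepsilon_k\beta))\,d\beta&=\sum_vz[v]\int_{\partial\hat g_k(v)}\varphi\\
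&\to\det H[z]\int\varphi(Hv)\,dv=\frac{\det H[z]}{\det H}\int\varphi .
\end{aligned}
$$
Such $\varphi$ are dense in $L^1(HU)$, and the functions in item 2 are bounded by one. This proves item 2. ∎

#### 3.4.4. Proof of Theorem 3

Let $\gamma^*$ be the price of $\alpha^*$, and fix $\varepsilon$. By backward induction, at each price the $Q$-values of $\mathcal M_n$ converge to those of $\mathcal M$, uniformly over nodes. So $\mathcal M_n$ is $\varepsilon$-close for large $n$.

The sub-kernel $(1-\chi(I_j/\varepsilon))P^{\pi(j)}$ is weakly continuous, because its first factor vanishes near the discontinuities of $\pi$. Forward induction gives $\mu_n\Rightarrow\mu$. Thus, for fixed $\varepsilon$, the functions $g,G_z,L$ of $\mathcal M_n$ converge locally uniformly to those of $\mathcal M$.

Suppose that item 1 fails for $\Phi=z(\cdot)$. Then there are $\delta>0$ and $r_k\to0$ such that, for each $k$, the error exceeds $\delta$ for infinitely many $n$. Choose $c>0$ such that $HU$ contains the closed Euclidean ball of radius $c$ around $0$. Set $\varepsilon_k=r_k/c$ and $\alpha_k=\alpha^*$.

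Choose $n_k$ sufficiently large among these values of $n$. By the preceding convergence, (7) and Lemma 5, the models $\mathcal M_{n_k}$ satisfy the hypotheses of Lemma 7. That lemma and (3) show that the error tends to zero, a contradiction.

The functions $z(\cdot)$ are closed under products, include the constant $1$, and separate unordered tuples. The Stone–Weierstrass theorem extends item 1 to every $\Phi$.

For item 2, consider any weak-star limit point of the bounded functions $\alpha\mapsto\Phi(\mathcal Z_n(\alpha))$. By item 1, it equals $\mathbb E_{\mathbb D_\alpha}\Phi$ at each of its Lebesgue points that is a regular budget. By Lemma 2 these points have full measure. So the limit point is unique, and the whole sequence converges. ∎

#### 3.4.5. Proof of Proposition 4

The generating function is (3) with $z(t,s)=x_t$. If a tuple has one node in each epoch, its response vectors form a unit triangular matrix, up to ordering. The squared determinant in (2) is then $1$. There are $T!$ orderings, which gives (4). The same argument shows that $\det H\ge\prod_t\rho_t$ at every regular price.

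Let $\bar w_t$ be the mean response vector at epoch $t$. Then
$$H=\sum_t\rho_t\bar w_t\bar w_t^\top+\sum_t\rho_t\Sigma_t .$$
The first sum is positive definite, with determinant $\prod_t\rho_t$. Adding a nonzero positive semidefinite matrix strictly increases that determinant. This gives the criterion for $p=1$.

For (5), write $H$ as the covariance of $X=\sum_t(\sqrt{\rho_t}\,\xi_t\bar w_t+Y^{(t)})$, with independent $\xi_t\sim\mathcal N(0,1)$ and $Y^{(t)}\sim\mathcal N(0,\rho_t\Sigma_t)$. The coordinates $X_0,\dots,X_{t-1}$ are functions of $\xi_0,\dots,\xi_{t-1}$ and $Y^{(0)},\dots,Y^{(t-2)}$. Given these variables, $X_t$ has variance $\rho_t+\rho_{t-1}(\Sigma_{t-1})_{tt}$. Since $\det H=\prod_t\operatorname{Var}(X_t\mid X_0,\dots,X_{t-1})$, inequality (5) follows.

For the last claim, substitute $\alpha=u(\gamma)$ in $\int p(\alpha)\,d\alpha$. The Jacobian is $\det H$, and $\prod_t\rho_t$ vanishes wherever $\det H$ does. ∎

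## 4. Random models with a fixed budget

Theorem 3 averages over budgets. We now fix the budget, which may be constant in time as in [8], and draw the model at random.

### 4.1. The multi-class ensemble

A *class* $\theta$ is an RB with $d\ge2$ states. Its dynamics $(P^0,P^1,m(0))$ are drawn from any law under which all entries are positive. Its rewards $R^a_t(s)$ are i.i.d. uniform on $[0,1]$ and independent of the dynamics.

The model $\mathcal M_K$ has $K$ independent classes, and arms never change class. The class sizes are proportional to independent exponential variables $M_1,\dots,M_K$ of mean one. Thus $\mathcal M_K$ is a finite RB with $Kd$ states. The *population model* $\mathcal M$ has states $(\theta,s)$, with $\theta$ drawn from the law of a class.

**Theorem 8.** *Every budget $\alpha$ is regular for $\mathcal M$, and $p(\alpha)>0$. As $K\to\infty$, the set $\mathcal Z_K(\alpha)$ converges in law to $\mathbb D_\alpha$. In particular,*
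$$\mathbb P(\mathcal M_K\text{ is non-degenerate})\to p(\alpha).$$
*If $T\ge2$ and the rows of $P^0,P^1$ are independent and uniform on the simplex, then $p(\alpha)<1$.*

### 4.2. The probability of an exponential rate

Take a constant budget, and $N$ arms whose initial states are drawn independently from the initial law. As in [8], the number of activations is $\alpha N$, rounded at random without bias. Let $V^{(N)}_{\rm opt}$ be the optimal expected reward per arm.

**Theorem 9.** *As $K\to\infty$, the following hold for the random model $\mathcal M_K$.*

1. *With probability tending to $p(\alpha)$, the gap $V_{\rm rel}-V^{(N)}_{\rm opt}$ is exponentially small in $N$.*
2. *With probability tending to $1-p(\alpha)$, the gap is $\Theta(N^{-1/2})$.*

### 4.3. Proof of results in Section 4

#### 4.3.1. Proof of Theorem 8

**Step 1: regularity.** Within a class, write $I_j=R^1_j-r_j$, where for $j=(t,s)$
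$$r_j=R^0_j+\gamma_t-(P^1_s-P^0_s)V_{(t+1,\cdot)} .$$
The threshold $r_j$ involves no active reward of epoch $t$ or earlier. Hence $\mathcal M$ is diffuse, and $\alpha=u(\gamma^*)$ for some $\gamma^*$. Conditioning successively on later rewards gives $\eta(\varepsilon)=O(\varepsilon^2)$, which is (R2).

For (R1), condition on all parameters except $R^1_j$. Almost surely $r_j\notin\{0,1\}$, and no earlier index vanishes at $R^1_j=r_j$. The probability $m_j>0$ of visiting $j$ within the class is then constant near $R^1_j=r_j$. Bounded convergence gives (R1), with
$$
\int F\,d\nu=\sum_j\mathbb E\Big[\mathbf 1\{0<r_j<1\}\,\big(m_jF\big)\big|_{R^1_j=r_j}\Big]. \tag{10}
$$

**Step 2: isolated ties.** Fix $t$, and suppose that $\gamma^*_t\ge0$. The other case is symmetric and uses $\alpha_t<1$. Since $\alpha_t>0$, there are a node $j=(t,s)$ and a positive-probability set of dynamics for which some reward table in the open cube has $I_j>0$. A constant table has $I_j=-\gamma^*_t\le0$. So some table in the open cube has $I_j=0$.

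For fixed passive rewards, the map from active rewards to indices is a triangular homeomorphism of $\mathbb R^{dT}$. We may therefore perturb the table so that $I_j$ is the only vanishing index. This has three consequences.

(a) The event $0<r_j<1$ has positive probability, so $\rho_t>0$. Hence $\det H>0$ and $p(\alpha)>0$.

(b) With positive probability, the indices of a class at epoch $t$ take both signs. This happens on at least one side of the tie, because $d\ge2$.

(c) Let $u_\theta$ be the activation vector of class $\theta$ at price $\gamma^*$. Then the support of $u_\theta-\alpha$ spans $\mathbb R^T$. Indeed, its values on the two sides of the tie differ by $m_jw_j$, and one such vector for each epoch gives a basis.

**Step 3: separating the classes.** Call a class *frozen* if all its indices at $\gamma^*$ exceed $\delta$ in absolute value. Almost surely no index vanishes. So we can fix $\delta>0$ such that (c) still holds conditionally on being frozen. By (a), the probability $q$ of not being frozen is positive.

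Let $\mathcal M'$ and $\mathcal M'_K$ be the restrictions of $\mathcal M$ and $\mathcal M_K$ to the unfrozen classes. The price $\gamma^*$ is regular for $\mathcal M'$, with measure $\nu/q$. This factor does not change (3). The model $\mathcal M'_K$ is almost surely generic, and its indices equal those of $\mathcal M'$.

Let $\sum'$ denote a sum over unfrozen classes. For a constant $\Lambda>0$, put
$$
\varepsilon=\Lambda/\sqrt K,\qquad M'=\sum\nolimits'M_k,\qquad\alpha_K=\sum\nolimits'M_ku_{\theta_k}/M' .
$$
We check the hypotheses of Lemma 7 for $\mathcal M'_K$. The function $\hat g_K$, and the functions $G_z$ and $L$ up to affine terms, each have the form $\varepsilon^{-2}\sum'M_kY_k/M'$. Here $Y_k$ is the integral of $e_j$, $z(j)e_j$ or $e^0_j+e^1_j$ against the stopping law of class $k$.

Given which classes are unfrozen, the $Y_k$ are i.i.d. and lie in $[0,2\varepsilon]$. Lemma 5 gives the limit of $\varepsilon^{-2}\mathbb EY_k$, and also shows that $\mathbb EY_k^2=O(\varepsilon^3)$. So $\varepsilon^{-2}K^{-1}\sum'M_kY_k$ has variance $O(1/(K\varepsilon))$, which tends to zero. Moreover $M'/K\to q$.

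The hypotheses of Lemma 7 thus hold in probability at each $v$. Every subsequence has a further subsequence along which they hold almost surely on a countable dense set, and hence on $U$ by convexity. We work along such a subsequence.

**Step 4: the frozen classes randomize the budget.** Let
$$S_K=\sum_{k\le K}M_k(u_{\theta_k}-\alpha),\qquad\beta_K=\frac{S_K}{\varepsilon M'} .$$
If the frozen classes follow $\pi$, the budget left for $\mathcal M'_K$ is exactly $\alpha_K-\varepsilon\beta_K$. Fix a closed ball $\mathcal B\subset q^{-1}HU$ around $0$. Since $S_K$ is a centered i.i.d. sum with finite variance,
$$\lim_{\Lambda\to\infty}\limsup_K\mathbb P(\beta_K\notin\mathcal B)=0. \tag{11}$$

Let $\mathcal F$ record which classes are frozen, together with the parameters and masses of the unfrozen ones. Given $\mathcal F$, the frozen terms of $S_K$ are i.i.d. A sum of $T$ of them has an absolutely continuous component. Indeed, their directions are linearly independent with positive probability, and their masses have densities.

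Prokhorov's theorem [2, Theorem 2.2] states that, for square-integrable i.i.d. vectors, the central limit theorem holds in total variation if some partial sum has an absolutely continuous component. So the conditional law of $\beta_K$ is within $o(1)$, in total variation, of a Gaussian law.

The covariance of this Gaussian converges to a positive definite matrix. Its mean is tight, because $\mathbb E[S_K\mid\mathcal F]/\sqrt K$ is bounded in $L^2$. With probability arbitrarily close to one, its density therefore lies in a fixed compact subset of $L^1$. Bounded weak-star convergence is uniform on such subsets. Since $\mathcal M'_K$ and $\alpha_K$ are $\mathcal F$-measurable, Lemma 7 gives
$$
\mathbb E\Big[\Big(z\big(\mathcal Z'_K(\alpha_K-\varepsilon\beta_K)\big)-\frac{\det H[z]}{\det H}\Big)\mathbf 1\{\beta_K\in\mathcal B\}\Big]\to0. \tag{12}
$$

Cell boundaries are Lebesgue-null. So on $\{\beta_K\in\mathcal B\}$, outside an event of vanishing probability, the remaining budget is interior to a cell of $\mathcal M'_K$ with price $\gamma_K\in\gamma^*+\varepsilon U$. Once $\varepsilon<\delta$, the policy $\pi$ is uniquely optimal for the frozen classes at $\gamma_K$. Then $\alpha$ is interior to the cell of $\gamma_K$ in $\mathcal M_K$, and the two models randomize at the same nodes.

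Now (11), (12) and the Stone–Weierstrass theorem prove the convergence in law. We have also shown that $\alpha$ is interior to a cell $C(\gamma_K)$ with probability tending to one, and that $\gamma_K\to\gamma^*$ in probability.

**Step 5: uniform rows give $p(\alpha)<1$.** Since $\rho_{T-1}>0$, we have $|\gamma^*_{T-1}|<1$. The values $V_{(T-1,s)}$ range over an interval of length one, so $\rho_{T-2}>0$ gives $|\gamma^*_{T-2}|<2$.

The lower end of this interval can be approached with either action optimal. So its two ends can be approached by two states with different optimal actions. It follows that, for a node $j=(T-2,s)$, there is positive probability that $0<r_j<1$ and that the active set $A$ at the last epoch is nonempty and proper. On this event the last coordinate of $w_j$, namely $P^1(s,A)-P^0(s,A)$, has no atoms. By (10), $\Sigma_{T-2}\ne0$, and Proposition 4 gives $p(\alpha)<1$. ∎

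#### 4.3.2. Proof of Theorem 9

By [8, Section 4.2], the gap of a finite RB is always $O(N^{-1/2})$, and is exponentially small if the RB is non-degenerate. Our setting reduces to theirs by adding the epoch to the state, and by prepending an epoch at which all arms share one state. It remains to prove the lower bound in the degenerate case.

By Steps 2(b) and 4 above, two properties hold with probability tending to one. The budget is interior to a cell $C(\gamma_K)$. And at each epoch, some class has indices of both signs at $\gamma_K$. Fix such a model, and suppose that $\mathcal S^0(t)=\emptyset$.

Every node is reachable, so by Lemma 1 no index vanishes at epoch $t$. Also $t\ge1$, since otherwise $u_0$ would be constant on the cell.

The expected occupation measure $y$ of any $N$-arm policy is feasible for the LP. By duality and the Bellman recursion, the gap of the policy is
$$\sum_{j,a}\big(V_j(\gamma_K)-Q^a_j(\gamma_K)\big)y_{j,a}.$$
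Let $X$ be the number of arms with positive index at epoch $t$. At least $|X-\alpha N|-1$ arms receive a suboptimal action at that epoch. The gap is therefore at least $c\,(\mathbb E|X-\alpha N|-1)/N$ for some $c>0$.

Given the history up to the actions at epoch $t-1$, the variable $X$ is a sum of independent Bernoulli variables. Those of the class with both signs have parameters bounded away from $0$ and $1$. With probability tending to one in $N$, this class holds at least half its expected number of arms. The Berry–Esseen theorem then gives $\mathbb E|X-\alpha N|\ge c'\sqrt N$ for large $N$, uniformly over policies. ∎

## 5. Long horizon case

Inequality (5) gives exponential decay in $T$ whenever its factors stay away from one. In a stationary regime the exact rate can be computed.

### 5.1. Stationary models with reward shocks

We use additive shocks, as in dynamic discrete choice [14]. The state is $(s,\xi)$, where $s\in\{1,\dots,d\}$ moves according to $P^0$ or $P^1$. The shock $\xi$ is redrawn independently at each epoch from a bounded density $f$ with compact support. The passive reward is $R^0_s$ and the active reward is $R^1_s+\xi$. This model is diffuse.

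Let a scalar price $\bar\gamma$, a gain $\bar g$ and a bias vector $h$ satisfy
$$\bar g+h_s=\mathbb E\max_a\{R^a_s+a(\xi-\bar\gamma)+P^a_sh\}.$$
We add $P^a_sh$ to the reward of the last epoch. Write $\Delta=P^1-P^0$. At the constant price $\bar\gamma$, the index at every epoch is then $\xi+c_s$, where $c_s=R^1_s-R^0_s-\bar\gamma+\Delta_sh$.

Let $\phi$ be the column vector with $\phi_s=\mathbb P(\xi+c_s>0)$, and let $\bar P=P^0+\operatorname{diag}(\phi)\Delta$. We assume that:

- $\bar P$ is irreducible and aperiodic, and the arm starts from its stationary law $m$;
- $f$ is continuous at each $-c_s$, and $\rho:=\sum_sm_sf(-c_s)>0$.

Then (R1) and (R2) hold with $\rho_t=\rho$, so the constant budget $m\phi$ is regular. Let $p_T$ be the probability (4) at this budget.

The marginal arms are in state $s$ with probability $q_s=m_sf(-c_s)/\rho$. Their response $k$ epochs later is the $k$th Taylor coefficient of
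$$A_s(x)=1+x\,\Delta_s(\mathrm{Id}-x\bar P)^{-1}\phi .$$
This rational function has no pole in the closed unit disc, because $\Delta_s\bar P^k$ tends to zero geometrically. Below, sums over $s$ are restricted to $q_s>0$. Put $\bar A=\sum_sq_sA_s$ and $\bar\Delta=\sum_sq_s\Delta_s$.

The mean-field map of the priority policy based on $\xi+c_s$ has Jacobian
$$\mathbf J=\bar P-\phi\bar\Delta$$
at $m$. Indeed, a perturbation $\delta m$ forces a mass $\delta m\,\phi$ of marginal arms to become passive.

### 5.2. The rate of decay

Let $B$ be the polynomial with $B(0)=1$ whose zeros are the common zeros of the $A_s$ in the closed unit disc, with multiplicity. We write $\oint$ for the average over the unit circle.

**Theorem 10.** *We have $p_T=\Theta(e^{-\kappa T})$, where*
$$\kappa=\oint\log\sum_sq_s|A_s/B|^2 .$$
*If the $A_s$ all coincide, then $p_T=1$ for every $T$. Otherwise $\kappa>0$. If $B=1$, then*
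$$
\kappa=2\sum_{\lambda}\log^+|\lambda|+\oint\log\Big(1+\frac{\sum_sq_s|A_s-\bar A|^2}{|\bar A|^2}\Big), \tag{13}
$$
*where $\lambda$ runs over the eigenvalues of $\mathbf J$, with multiplicity.*

The first term in (13) measures local instability. The second measures the heterogeneity of the marginal arms, and can be positive in a stable model.

*Proof.* Let $\mathsf T(F)$ be the $T\times T$ lower triangular Toeplitz matrix of Taylor coefficients of $F$. The map $\mathsf T$ is multiplicative, $\det\mathsf T(F)=F(0)^T$, and $\|\mathsf T(F)\|\le\sup_{|x|\le1}|F(x)|$.

We have $H=\rho\sum_sq_s\mathsf T(A_s)\mathsf T(A_s)^\top$. Factoring out $\mathsf T(B)$ and writing $F_s=A_s/B$, we get
$$1/p_T=\det\Gamma_T,\qquad\Gamma_T=\sum_sq_s\mathsf T(F_s)\mathsf T(F_s)^\top .$$

The $F_s$ have no common zero in the closed disc. Bézout's identity for their numerators gives real rational functions $C_s$, without poles there, such that $\sum_sF_sC_s=1$. Thus $v=\sum_s\mathsf T(C_s)^\top\mathsf T(F_s)^\top v$ for all $v$. It follows that $\Gamma_T\succeq c\,\mathrm{Id}$, with $c>0$ independent of $T$.

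Let $\Gamma'_T$ be the Toeplitz matrix with symbol $\omega=\sum_sq_s|F_s|^2$. If $f_{s,k}$ are the Taylor coefficients of $F_s$, its $(i,l)$ entry is
$$\sum_sq_s\sum_{k=-\infty}^{\min(i,l)}f_{s,i-k}f_{s,l-k}.$$
The terms with $k\ge0$ give $\Gamma_T$. So $\Gamma'_T-\Gamma_T$ is positive semidefinite. Its rank is at most some $r$ independent of $T$, because the shifts of the coefficient sequence of a rational function span a finite-dimensional space. Consequently,
$$1\le\det\Gamma'_T/\det\Gamma_T\le(\max\omega/c)^r .$$
For a smooth positive symbol, the strong Szegő theorem [5] states that $\det\Gamma'_T\,\exp(-T\oint\log\omega)$ has a finite positive limit. This proves the first claim.

If the $A_s$ coincide, Proposition 4 gives $p_T=1$. In general, $\sum_sq_s|A_s|^2=|\bar A|^2+\sum_sq_s|A_s-\bar A|^2$. So $\kappa$ is the sum of $\oint\log|\bar A/B|^2$ and the last term of (13). The former is nonnegative by Jensen's formula. The latter is positive unless the $A_s$ coincide.

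Finally, the matrix determinant lemma gives $\det(\mathrm{Id}-x\mathbf J)=\det(\mathrm{Id}-x\bar P)\,\bar A(x)$. The zeros of $\bar A$ in the open disc are therefore the reciprocals of the eigenvalues of $\mathbf J$ of modulus greater than one. Jensen's formula yields (13). ∎

## 6. Worked examples

### 6.1. A globally stable model that is rarely non-degenerate

In the model of Section 5, let $\xi$ be uniform on $[-\frac12,\frac12]$, and let
$$
R^0=(0,\tfrac14),\quad R^1=(\tfrac14,0),\quad
P^0=\begin{pmatrix}0&1\\ \frac23&\frac13\end{pmatrix},\quad
P^1=\begin{pmatrix}\frac23&\frac13\\0&1\end{pmatrix}.
$$
Then $\bar\gamma=0$ and $h=0$ solve the optimality equation. We find $\phi=(\frac34,\frac14)^\top$ and $m=q=(\frac12,\frac12)$. All entries of $\bar P$ equal $\frac12$, and the budget is $\frac12$.

Under the index policy, the fraction $x$ of arms in state 1 evolves by $x\mapsto\frac12-\frac23(x-\frac12)^2$. So the uniform global attractor property of [8] holds, with superexponential convergence.

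However, $A_1(x)=1+x/3$ and $A_2(x)=1-x/3$. Hence $H=\operatorname{diag}(1,\frac{10}9,\dots,\frac{10}9)$, and
$$p_T=(9/10)^{T-1}.$$
For $T=30$, fine generic discretizations are non-degenerate for only about 4.7% of the budget vectors near $(\frac12,\dots,\frac12)$.

### 6.2. The smallest random ensemble

In Section 4, take $d=T=2$, uniform rows, $m(0)=(\frac12,\frac12)$ and budget $\frac12$. By the symmetry between the two actions, $\gamma^*=0$.

Let $\delta=P^1_{s1}-P^0_{s1}$, so that $\mathbb E\delta^2=\frac16$ and $\mathbb E|\delta|^3=\frac1{10}$. Let $Y=V_{(1,1)}-V_{(1,2)}$. Each of these two values is the maximum of two uniform variables, which gives $\mathbb E|Y|=\frac4{15}$.

At epoch 0, formula (10) weights a class by $1-|\delta Y|$. The response at epoch 1 is $\delta$ times the difference of two fair coins, which are independent of each other and of $(\delta,Y)$. Its integral against $\nu$ is zero, and the integral of its square is
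$$\tfrac12\big(\tfrac16-\tfrac1{10}\cdot\tfrac4{15}\big)=\tfrac7{100}.$$

At a tie at node $(1,1)$, the value $V_{(1,1)}$ is uniform. Then $\mathbb EY=-\frac16$ and $\mathbb E[Y|Y|]=-\frac1{10}$. Given $x=\delta Y$, a state is active at epoch 0 with probability $\frac12+x-\frac12x|x|$. Formula (10) gives
$$\rho_1=1+2\Big(\mathbb E\delta^2\,\mathbb EY-\tfrac12\mathbb E|\delta|^3\,\mathbb E[Y|Y|]\Big)=\frac{859}{900}.$$
Thus $H=\operatorname{diag}(\rho_0,\rho_1+\frac7{100})$. The probability of an exponentially small gap tends to $859/922\approx0.932$.

## 7. Conclusion and future direction

In models with many states, the LP places its $T$ randomizations according to a determinantal law. The probability of non-degeneracy depends only on the arms whose LP index is near zero, and it is less than one whenever these arms respond differently to activation.

Our limits are taken in a fixed order: first the number of arms, then the number of states, and last the horizon. We have not treated regimes in which these grow together. The proof also gives no rate of convergence in the number of states, so it does not predict the frequencies measured in [16] for small unstructured models. A quantitative form of Lemma 7 would be a first step on both questions.
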